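# On the optimal meshes for block Jacobi solvers of discontinuous Galerkin discretizations at large time steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the mesh controls the convergence of the block Jacobi method for implicit discontinuous Galerkin discretizations of constant-coefficient hyperbolic problems at large CFL number. We treat symmetric systems whose symbol is not everywhere singular, on arbitrary shape-regular meshes of convex polytopes. Along a subsequence, and for almost every orientation, the iterates converge to the solution of an evolution equation in the iteration count. The mesh enters this equation only through a weighted face area per unit volume, and the polynomial degree $p$ does not enter at all.

We then optimize over meshes. Consider upwind advection at unit speed in the plane, with cells of area at most one and time step $k\to\infty$. Reducing every error by a factor $\varepsilon$, for every flow direction, takes at least $(2\sqrt[4]{12}/\pi-o(1))\,k\log(1/\varepsilon)$ iterations. For $p^2=o(k)$ this constant is approached by polycrystals of regular hexagons. It is not approached by triangles, by quadrilaterals, or by the regular honeycomb. In higher dimensions the sharp constant is proportional to the infimum in Kelvin's problem for convex cells. Finally, regular hexagons beat squares and equilateral triangles at every fixed degree, but lose to both when $C_0\log k\le p=o(\sqrt k)$.

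## 1. Introduction

The discontinuous Galerkin (DG) method is widely used for hyperbolic conservation laws, and it can be formulated on cells of essentially any shape [2, 3]. With implicit time integration, most of the work goes into solving block sparse linear systems. The block Jacobi method, which inverts one cell at a time, is the basic parallel iteration for these systems and a standard preconditioner [14]. The same splitting is used in radiation transport [10, 15].

Finite volume practitioners have reported that solvers converge faster on polyhedral meshes than on tetrahedral ones [13]. Pazner and Persson [12] examined this effect for DG methods. They compared four regular planar meshes with equal cell areas by von Neumann analysis, explicitly for $p=0$ and numerically for $p=1,2,3$. Hexagons gave the smallest spectral radius for $p\le2$, and squares for $p=3$. Their experiments on unstructured meshes and on the Euler equations also favored polygons. This leaves open which property of a mesh is responsible, whether the ranking persists at higher degree or in three dimensions, and which mesh is the best of all.

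The rigorous results that we know do not separate one cell shape from another. Muralikrishnan, Tran and Bui-Thanh [11] study a closely related iteration for hybridized DG methods. They prove finite termination for advection and unconditional convergence for linearized shallow water, and they estimate the iteration count in terms of the mesh size, degree and time step. A comparison of shapes requires the exact leading constant, and on unstructured meshes Fourier analysis cannot supply it.

In this work we answer these questions for constant coefficients, in the limit of large CFL number, on shape-regular meshes of $\mathbb R^d$ by convex cells. We first identify the continuum limit of the iteration for symmetric hyperbolic systems with a generically invertible symbol (Theorem 3.4). It holds along a subsequence, for almost every orientation and for arbitrary degrees, and it shows that the relevant quantity is face area per unit volume. We then solve the mesh optimization problem for upwind advection (Theorem 4.1). The lower bound holds for all degrees, and the matching construction for $p^2=o(k)$. In that range, suitable polygonal meshes asymptotically need 18% fewer iterations in the worst case than any triangular mesh with the same bound on cell size. In three dimensions the saving over tetrahedra is at least 26%. We also compute the limiting constants for the four meshes of [12] at every fixed degree, and prove that hexagons lose their advantage when the degree grows (Theorem 4.4).

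Several ingredients are borrowed. The interpretation of relaxation as an evolution in artificial time goes back to Garabedian [6]. The energy identity on the faces is of the type used by Després [4] and in [11]. We use the defect measures of Tartar [17] and Gérard [7], with an average over directions in the spirit of velocity averaging [8]. The planar constant rests on the honeycomb theorem of Hales [9]. Mixing orientations to equalize the number of crossings by a line is the idea behind Steinhaus's longimeter; see [16].

Section 2 fixes the discretization and the solver. Section 3 begins with a one-dimensional example and then proves an explicit convergence estimate and the continuum limit. Section 4 applies these to arbitrary meshes, to regular meshes, and to the linearized Euler equations. Section 5 summarizes the results and their limits.

## 2. Numerical methods

### 2.1. The discontinuous Galerkin formulation

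Let $d\ge2$, and let $A_1,\dots,A_d$ be constant real symmetric matrices. We consider the system

$$\partial_tu+A\cdot\nabla u=0\quad\text{in }\mathbb R^d,\qquad A\cdot\nabla=\sum_iA_i\partial_i .$$

We write $A(\xi)=\sum_i\xi_iA_i$ and assume throughout that $\det A(\xi)\not\equiv0$.

A *mesh* $\mathcal T$ is a locally finite tiling of $\mathbb R^d$ by convex polytopes, called cells. Hanging nodes are allowed. A *face* is a $(d-1)$-dimensional intersection of two cells, and $\Sigma$ is the union of the faces. The class $\mathfrak M_D$ consists of the meshes in which every cell has diameter at most $D$, has at most $D$ facets, and contains a ball of radius $1/D$. Its dilation by $h$ is $h\mathfrak M_D$. Every periodic mesh belongs to some $\mathfrak M_D$. Constants $C,c>0$ may depend on $D$, the system and the flux, but not on $h$, $k$ or $p$ unless we say so.

Let $V$ be the space of $L^2$ functions that are polynomials of total degree at most $p$ on each cell, and let $\Pi$ be the $L^2$ projection onto $V$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Derivatives of discontinuous functions are taken cell by cell.

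On $\partial K$, let $\mathbf n$ be the outer normal, and let $u^-$ and $u^+$ be the interior and exterior traces. The numerical flux is

$$\widehat F=P(\mathbf n)u^--P(-\mathbf n)u^+,\qquad P(\mathbf n)=\tfrac12\big(S(\mathbf n)+A(\mathbf n)\big).$$

Here $S$ is a continuous even function with symmetric matrix values, such that $P(\mathbf n)\ge0$. This includes the upwind flux $S=|A(\mathbf n)|$ and the Lax–Friedrichs fluxes $S=\alpha(\mathbf n)I$. Define

$$\langle f,g\rangle=\sum_K\int_{\partial K}P(\mathbf n)f\cdot g\,dS,\qquad |f|_\Sigma^2=\langle f,f\rangle .$$

For $v\in V$ we abbreviate $|v^-|_\Sigma$ to $|v|_\Sigma$. Green's formula becomes

$$(A\cdot\nabla u,v)+(u,A\cdot\nabla v)=\sum_K\int_{\partial K}A(\mathbf n)u^-\cdot v^-\,dS=\langle u^-,v^-\rangle-\langle u^+,v^+\rangle. \tag{2.1}$$

The DG operator $\mathbf L$ is the one associated with the form $-(u,A\cdot\nabla v)+\langle u^-,v^--v^+\rangle$.

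### 2.2. Advection equation

By *advection* we mean the scalar case $A(\xi)=\beta\cdot\xi$, $|\beta|=1$, with the upwind flux. Then $\langle\cdot,\cdot\rangle$ is the product of $L^2(\Sigma,|\beta\cdot\mathbf n|\,dS)$. The upstream trace is $v^-$ and the downstream trace is $v^+$.

For a periodic mesh, we sum over the faces in one period $\Omega$ and set

$$a=\frac1{|\Omega|}\sum_F|F|,\qquad w(\beta)=\frac1{|\Omega|}\sum_F|F|\,|\beta\cdot\mathbf n_F| .$$

Thus $a$ is the face area per unit volume, and $w(\beta)$ is the mean number of faces crossed per unit length in the direction $\beta$. The average of $w$ over the sphere is $c_da$, where $c_d$ is the average of $|\beta\cdot\mathbf n|$. In particular $c_2=2/\pi$ and $c_3=1/2$.

### 2.3. Temporal integration and the block Jacobi method

A backward Euler step of size $k$ requires solving a system with matrix $\sigma\mathbf M+\mathbf L$, where $\sigma=1/k$ and $\mathbf M$ is the mass matrix. So does each stage of a diagonally implicit Runge–Kutta method, with a rescaled $k$. The errors $e^n\in V$ of the block Jacobi iteration satisfy

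$$\sigma(e^n,v)-(e^n,A\cdot\nabla v)+\langle e^{n,-},v^-\rangle=\langle e^{n-1,-},v^+\rangle,\qquad v\in V. \tag{2.2}$$

With $J^n=e^{n,+}-e^{n-1,-}$, formula (2.1) turns this into

$$(\sigma e^n+A\cdot\nabla e^n,v)+\langle J^n,v^+\rangle=0,\qquad v\in V. \tag{2.3}$$

Each iterate depends only on the outgoing trace of the previous one, so we measure errors by $|\cdot|_\Sigma$.

For advection and $0<\varepsilon<1$, let $N=N(\mathcal T,p,k,\varepsilon)$ be the least $n$ such that $|e^n|_\Sigma\le\varepsilon|e^0|_\Sigma$ for all $e^0\in V$ and all directions $\beta$. The normalized iteration count is

$$\Gamma(\mathcal T,p,k,\varepsilon)=\frac{N}{k\log(1/\varepsilon)} .$$

We write $\rho$ for the supremum over $\beta$ of the spectral radius of the iteration on $V$. This is the measure used in [12].

## 3. Jacobi analysis

### 3.1. Basic estimates

**Lemma 3.1.** *Let $\mathcal T\in h\mathfrak M_D$. For $v\in V$ and for $\chi$ cellwise in $H^1$,*

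$$|v^\pm|_\Sigma\le C(p+1)h^{-1/2}\|v\|,\qquad |\chi^\pm|_\Sigma\le C\big(h^{-1/2}\|\chi\|+h^{1/2}\|\nabla\chi\|\big), \tag{3.1}$$

$$|(\chi-\Pi\chi)^\pm|_\Sigma\le Ch^{1/2}\|\nabla\chi\|. \tag{3.2}$$

*The Jacobi errors satisfy*

$$|e^n|_\Sigma^2+|J^n|_\Sigma^2+2\sigma\|e^n\|^2=|e^{n-1}|_\Sigma^2, \tag{3.3}$$

$$\|\sigma e^n+A\cdot\nabla e^n\|\le C(p+1)h^{-1/2}|J^n|_\Sigma. \tag{3.4}$$

*Proof.* The inequalities (3.1) are the standard inverse and trace inequalities [2]. For (3.2), extend $\chi$ minus its mean from $K$ to a surrounding cube. The approximation theorem of Babuška and Suri [1, 2] gives a polynomial $\pi$ of degree $p$ with

$$(p+1)h^{-1}\|\chi-\pi\|_K+\|\nabla(\chi-\pi)\|_K\le C\|\nabla\chi\|_K .$$

Now apply (3.1) to the two terms of $\chi-\Pi\chi=(\chi-\pi)-\Pi(\chi-\pi)$.

Taking $v=e^n$ in (2.3) and using (2.1) gives (3.3). Taking $v=\sigma e^n+A\cdot\nabla e^n$ and using (3.1) gives (3.4). ∎

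By (3.1) and (3.3), any geometric decay rate that holds for $|e^n|_\Sigma$ and all $e^0$ is an upper bound for the spectral radius.

### 3.2. 1D example

Consider advection on intervals of length $h$. The spectral radius is $k/(k+h)$ for $p=0$, and $2k|h-3k|/(h^2+4hk+6k^2)$ for $p=1$ [12]. Both equal $1-h/k+O(h^2/k^2)$.

The reason is that an exact local solve moves the error forward by one cell and multiplies it by $\exp(-h/k)$. To decay by a factor $\varepsilon$, the error has to travel a distance $k\log(1/\varepsilon)$, and it spends one iteration for each face on the way. In several dimensions, neighboring characteristics cross different numbers of faces and are coupled by the polynomial projection. The next two theorems control this coupling.

### 3.3. Analysis along characteristics

The faces cut almost every line parallel to $\beta$ into intervals, which we call chords.

**Theorem 3.2.** *Consider advection on $\mathcal T\in\mathfrak M_D$. Suppose that on almost every line parallel to $\beta$, any $n$ consecutive chords have total length at least $\ell$. Then for all $p$, $k$ and $e^0$,*

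$$|e^n|_\Sigma^2\le\left(1-\frac{1-\exp(-2\ell/k)}{1+C(p+1)^2n\ell/k}\right)|e^0|_\Sigma^2 .$$

*Proof.* Let $d\varsigma=|\beta\cdot\mathbf n|\,dS$. For $x\in\Sigma$, let $0=t_0<t_1<\cdots$ be the successive values of $t$ with $x+t\beta\in\Sigma$. The measure $\varsigma$ is counting measure on the crossing points of each line, integrated against Lebesgue measure on $\beta^\perp$. Hence the maps $x\mapsto x+t_j\beta$ preserve $\varsigma$, and for integrable $g$ and every $j\ge1$,

$$\int_\Sigma\int_{t_{j-1}}^{t_j}g(x+t\beta)\,dt\,d\varsigma(x)=\int_{\mathbb R^d}g .$$

Define $f_x(t)=e^j(x+t\beta)$ for $t_{j-1}<t<t_j$, with $f_x(0^-)=e^{0,-}(x)$. On the $j$th chord, $f_x'+\sigma f_x=g^j$, where $g^j=\sigma e^j+\beta\cdot\nabla e^j$. At $t_{j-1}$, the function $f_x$ jumps by $J^j$. So for $0<t<t_n$,

$$|f_x(t)-\exp(-\sigma t)e^{0,-}(x)|\le Z(x):=\sum_{j=1}^n\Big(|J^j(x+t_{j-1}\beta)|+\int_{t_{j-1}}^{t_j}|g^j|\,dt\Big).$$

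Put $X^2=\sum_{j=1}^n\|e^j\|^2$ and $Y^2=\sum_{j=1}^n|J^j|_\Sigma^2$. Chords have length at most $D$, so (3.4) gives $|Z|_\Sigma\le C(p+1)\sqrt n\,Y$. Since $t_n\ge\ell$, taking norms in $L^2(\Sigma\times(0,\ell))$ yields

$$\Big(\frac{1-\exp(-2\sigma\ell)}{2\sigma}\Big)^{1/2}|e^0|_\Sigma\le X+C(p+1)\sqrt{n\ell}\,Y .$$

The square of the right side is at most $\big(\frac1{2\sigma}+C(p+1)^2n\ell\big)(2\sigma X^2+Y^2)$. By (3.3), $2\sigma X^2+Y^2=|e^0|_\Sigma^2-|e^n|_\Sigma^2$, and the result follows. ∎

**Corollary 3.3.** *Let $\mathcal T\in\mathfrak M_D$ and $\Lambda\ell\ge1$. Suppose that for every direction, on almost every line in that direction, each closed segment of length $\ell$ contains at most $\Lambda\ell$ points of $\Sigma$. For each $\eta>0$ there is $C=C(D,\Lambda,\ell,\eta)$ such that, if $k\ge C(p+1)^2$,*

$$N\le(\Lambda+\eta)\,k\log(1/\varepsilon)+\Lambda\ell,\qquad \rho\le\exp\Big(-\frac1{(\Lambda+\eta)k}\Big).$$

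*Proof.* Theorem 3.2 applies with $n=\lfloor\Lambda\ell\rfloor$. For such $k$, its factor is at most $\exp(-2n/((\Lambda+\eta)k))$. Apply it repeatedly. ∎

### 3.4. The continuum limit

We return to general systems. The iteration on $\mathcal T$ with time step $k$ is the same as the iteration on $h\mathcal T$, $h=1/k$, with time step one. We therefore set $\sigma=1$. We take any sequence $h\to0$, any meshes $\mathcal T_h\in h\mathfrak M_D$, and any degrees $p_h\ge0$.

Every cell has $h|\partial K|\le C|K|$. After passing to a subsequence, there are therefore even measures $\mu_x$ on the unit sphere, of uniformly bounded mass, such that

$$\frac h2\sum_K\int_{\partial K}\varphi(x)f(\mathbf n)\,dS\longrightarrow\int\varphi(x)\int f\,d\mu_x\,dx$$

for all continuous $f$ and all $\varphi\in C_c(\mathbb R^d)$. The mass $a(x)$ of $\mu_x$ is the limiting face density.

For a rotation $Q\in SO(d)$, the system *in orientation $Q$* has symbol $A(Q^T\xi)$ and dissipation $S(Q^T\mathbf n)$. For advection, this rotates $\beta$. We suppress $Q$ in the notation and put

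$$m(x)=\int S(\mathbf n)\,d\mu_x(\mathbf n),\qquad \|u\|_m^2=(mu,u).$$

Then $h\langle g,\varphi\rangle\to(mg,\varphi)$ for continuous, compactly supported $g$ and $\varphi$. For advection on $\mathcal T_h=h\mathcal T$ with $\mathcal T$ periodic, $m=w(\beta)$.

The matrix $m$ is bounded and uniformly positive definite. Indeed, for a vector $v$ we have $|A(\mathbf n)v|^2\le C\,S(\mathbf n)v\cdot v$, because $P(\pm\mathbf n)\ge0$. Also $|K|A_iv=\int_{\partial K}(x-x_K)_iA(\mathbf n)v\,dS$ for any $x_K\in K$. The $A_i$ have no common null vector, so these two facts give $h\int_{\partial K}Sv\cdot v\,dS\ge c|K||v|^2$.

Since $m^{-1}A\cdot\nabla$ is skew-adjoint for $\|\cdot\|_m$, the problem

$$m(x)\,\partial_se+A\cdot\nabla e+e=0,\qquad e(0)=e_0, \tag{3.5}$$

defines an exponentially decaying semigroup, and

$$\|e(s)\|_m^2=\|e_0\|_m^2-2\int_0^s\|e\|^2=2\int_s^\infty\|e\|^2. \tag{3.6}$$

**Theorem 3.4.** *There is a further subsequence along which the following holds for almost every orientation $Q$. Let $e_0\in C_c^\infty$, and let the initial errors satisfy $h|e_h^{0,-}-e_0|_\Sigma^2\to0$. Then the functions $e_h(s)=e_h^{\lceil s/h\rceil}$ converge in $L^2((0,\infty)\times\mathbb R^d)$ to the solution of (3.5), and*

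$$h\,|e_h^{\lfloor s/h\rfloor}|_\Sigma^2\longrightarrow\|e(s)\|_m^2\qquad\text{for every }s\ge0 .$$

By (3.2), the choice $e_h^0=\Pi e_0$ is admissible. The difficulty in the proof is that the face density and the iterates both converge only weakly at first, and we need the limit of their product.

*Proof.* Constants here may depend on $e_0$, on the parameter $\lambda$, and on the test function.

*Step 1: summation over the iterations.* Fix $\lambda>0$, let $z=\exp(-\lambda h)$, and set

$$U_h=h\sum_{n\ge1}z^ne_h^n,\qquad W_h=h\sum_{n\ge1}z^nJ^n=U_h^+-zU_h^--hz\,e_h^{0,-}.$$

Since $h|e_h^0|_\Sigma^2\to\|e_0\|_m^2$, identity (3.3) and the Cauchy–Schwarz inequality give

$$\|U_h\|+|W_h|_\Sigma+h^{1/2}|U_h^-|_\Sigma\le C. \tag{3.7}$$

Sum (2.3) with $v=\Pi\chi$, and use that $U_h+A\cdot\nabla U_h\in V$. For $\chi$ cellwise in $H^1$ we obtain

$$(U_h+A\cdot\nabla U_h,\chi)=-\langle W_h,(\Pi\chi)^+\rangle. \tag{3.8}$$

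If $\chi\in H^1(\mathbb R^d)$, then $\chi^+=\chi^-$. By (2.1) and (3.2),

$$(U_h,\chi-A\cdot\nabla\chi)+(1-z)\langle U_h^-,\chi\rangle-hz\langle e_h^{0,-},\chi\rangle=O\big(h^{1/2}\|\nabla\chi\|\big). \tag{3.9}$$

Together with (3.1) and (3.7), this shows that

$$(U_h,A\cdot\nabla\chi_h)\to0\quad\text{if }\chi_h\text{ is bounded in }H^1(\mathbb R^d)\text{ and }\|\chi_h\|\to0. \tag{3.10}$$

Steps 2 and 3 will prove that, whenever $U_h\rightharpoonup U$ in $L^2$ along some subsequence,

$$h\langle U_h^-,\varphi\rangle\to(mU,\varphi)\qquad\text{for }\varphi\in C_c^\infty. \tag{3.11}$$

By (3.7), it suffices to treat a countable family of $\varphi$ that is uniformly dense among the test functions supported in each ball.

*Step 2: from faces to cells.* Let $\eta$ be the reciprocal of a large integer. Let $\theta(\mathbf n)\in[0,1]$ be a continuous function of $|\det A(\mathbf n)|$ that vanishes below $\eta$ and equals one above $2\eta$. On a cell $K$ with facets $F$, define

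$$\zeta_F=\min\Big\{1,\frac{\operatorname{dist}(x,\partial K\setminus F)}{\eta h}\Big\},\qquad \Psi_h=\sum_F\zeta_F\,\theta(\mathbf n_F)A(\mathbf n_F)^{-1}P(\mathbf n_F),\qquad m_h=h\sum_iA_i\partial_i\Psi_h .$$

For fixed $\eta$, the functions $\Psi_h$, $h\nabla\Psi_h$ and $m_h$ are uniformly bounded. As a function of $Q$ with values in $L^\infty$, $m_h$ is uniformly equicontinuous. On the facet $F$ we have $A(\mathbf n)\Psi_h=\omega P(\mathbf n)$, where $\omega=\zeta_F\theta(\mathbf n_F)\in[0,1]$.

Take $\chi=h\Psi_h\varphi$. Then $\|\chi\|=O(h)$ and $\|\nabla\chi\|=O(1)$, so (3.8) and Lemma 3.1 give $(A\cdot\nabla U_h,\chi)=O(h^{1/2})$. Green's formula now yields

$$h\langle U_h^-,\omega\varphi\rangle=(U_h,m_h\varphi)+o(1). \tag{3.12}$$

In the same way, for $g\in C_c^\infty$,

$$h\langle g,\omega\varphi\rangle=(g,m_h\varphi)+o(1). \tag{3.13}$$

We next estimate the part that $\omega$ cuts off. Radial projection onto $\partial K$ from the center of the inscribed ball is uniformly Lipschitz near $\partial K$. A point of $F$ where $\zeta_F<1$ therefore lies within $C\eta h$ of the relative boundary of $F$. Such points have total area at most $C\eta h^{d-1}$. Hence, for a ball $B$ containing the support of $\varphi$ in its interior,

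$$\delta_\eta^2:=\limsup_h h|(1-\omega)\varphi|_\Sigma^2\le C\eta+C\int_B\mu_x\{|\det A(\mathbf n)|\le2\eta\}\,dx .$$

Let $\mathcal Z$ be the zero set of $\det A$ on the sphere, in the unrotated system. It has measure zero. By Fubini's theorem,

$$\nu(Q\mathcal Z)=0\ \text{ for almost every }Q,\quad\text{for each finite measure }\nu\text{ on the sphere}. \tag{3.14}$$

Applied to $\int_B\mu_x\,dx$, this shows that $\delta_\eta\to0$ as $\eta\to0$, for almost every $Q$.

By equicontinuity and a diagonal argument, we may assume that $m_h\varphi$ has a weak limit $f$ in $L^2$ for every $Q$, and for all of the countably many $\varphi$ and $\eta$. From (3.13) we get $|(g,f-m\varphi)|\le C\delta_\eta\|g\|$. Thus

$$\|f-m\varphi\|\le C\delta_\eta, \tag{3.15}$$

with $C$ independent of $\eta$.

*Step 3: the exceptional orientations.* The functions $v_h=m_h\varphi-f$ are supported in a fixed ball, tend weakly to zero, and are equicontinuous in $Q$ with values in $L^2$. Take a countable dense set of rotations $Q_i$. Pass to a subsequence along which the measures

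$$E\longmapsto\int_{\xi/|\xi|\in E}|\widehat{v_h}(Q_i;\xi)|^2\,d\xi$$

on the sphere converge weakly to limits $\nu_i$, for all $i$, $\varphi$ and $\eta$. By (3.14), almost every $Q$ satisfies $\nu_i(Q\mathcal Z)=0$ for all these measures. Neither the subsequence nor the exceptional set depends on $e_0$ or $\lambda$.

Fix such a $Q$ and $\tau>0$. Let $\mathcal Z_\tau$ be the closed subset of the sphere on which the rotated symbol has $|\det A|\le\tau$. Define $\chi_h$ by

$$\widehat{\chi_h}(\xi)=(\mathrm iA(\xi))^{-1}\widehat{v_h}(\xi)\quad\text{if }|\xi|>1\text{ and }\xi/|\xi|\notin\mathcal Z_\tau,$$

and $\widehat{\chi_h}=0$ elsewhere. Then $|\widehat{\chi_h}|\le C_\tau|\widehat{v_h}|/(1+|\xi|)$. Weak convergence and compact support imply $\widehat{v_h}\to0$ in $L^2_{\rm loc}$. So $\chi_h$ is bounded in $H^1$ and tends to zero in $L^2$, and (3.10) applies. Moreover, for every $i$,

$$\limsup_h\|v_h-A\cdot\nabla\chi_h\|\le\nu_i(\mathcal Z_\tau)^{1/2}+\sup_h\|v_h(Q)-v_h(Q_i)\| .$$

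Letting $\tau\to0$ and then $Q_i\to Q$, we conclude that $(U_h,v_h)\to0$.

Hence $(U_h,m_h\varphi)\to(U,f)$. By (3.7), (3.12) and (3.15),

$$\limsup_h\big|h\langle U_h^-,\varphi\rangle-(mU,\varphi)\big|\le C\delta_\eta ,$$

with $C$ independent of $\eta$. Letting $\eta\to0$ proves (3.11).

*Step 4: passage to the limit.* Take $\chi=\varphi$ in (3.9). By (3.11), every weak limit of $U_h$ solves

$$(1+\lambda m)U+A\cdot\nabla U=me_0 .$$

This equation has exactly one solution in $L^2$, because $A\cdot\nabla$ is skew-adjoint on its maximal domain. That solution is the Laplace transform of $e$.

By (3.3), $e_h$ is bounded in $L^2((0,\infty)\times\mathbb R^d)$, and its Laplace transform is $(1+O(h))U_h$. The functions $\exp(-\lambda s)\varphi(x)$ span a dense subspace, so $e_h\rightharpoonup e$. Also, by (3.3) and (3.6),

$$\limsup_h\,2\int_0^\infty\|e_h\|^2\le\|e_0\|_m^2=2\int_0^\infty\|e\|^2 ,$$

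so the convergence is strong. Finally, (3.3) gives

$$2\int_{nh}^\infty\|e_h\|^2\le h|e_h^n|_\Sigma^2\le h|e_h^0|_\Sigma^2-2\int_0^{nh}\|e_h\|^2 .$$

For $n=\lfloor s/h\rfloor$, both sides tend to $\|e(s)\|_m^2$ by (3.6). ∎

## 4. Mesh comparisons

### 4.1. Advection on arbitrary meshes

To compare meshes at equal resolution, we require every cell to have volume at most one. This includes all equal-volume meshes, after scaling.

Let $\kappa_d$ be the infimum of the face density $a$ over periodic meshes with this property. This is Kelvin's problem for convex cells. Hales [9, Theorem 1-B] proved that if disjoint sets $R_i$ with rectifiable boundaries lie in a compact subset of the plane, then the union of their boundaries has length at least $\sqrt[4]{12}\sum_i\min(1,|R_i|)$. Apply this to the cells in a large disk. Since the regular honeycomb has $a=\sqrt[4]{12}$, we get $\kappa_2=\sqrt[4]{12}$. We define

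$$\gamma_d=c_d\kappa_d,\qquad \gamma_2=\frac{2\sqrt[4]{12}}{\pi}=1.1848\ldots$$

**Theorem 4.1.** *Consider advection in $\mathbb R^d$.*

*(a) For fixed $D$ and $\varepsilon$,*

$$\liminf_{k\to\infty}\ \inf_{\mathcal T,\,p}\ \Gamma(\mathcal T,p,k,\varepsilon)\ge\gamma_d ,$$

*where the infimum is over all degrees and all $\mathcal T\in\mathfrak M_D$ with cells of volume at most one.*

*(b) For every $\eta>0$, there are a periodic mesh with cells of volume at most one and a constant $C$ such that, for all $\varepsilon$, all $p$ and all $k\ge C(p+1)^2$,*

$$N\le(\gamma_d+\eta)\,k\log(1/\varepsilon)+C,\qquad \rho\le\exp\Big(-\frac1{(\gamma_d+\eta)k}\Big).$$

*In the plane, this mesh can be chosen with at most $1+\eta$ cells per unit area, all but a fraction $\eta$ of which are regular hexagons of unit area.*

*Proof of (a).* Put $\ell=\log(1/\varepsilon)$. Suppose that $N\le\gamma k\ell$, with $0<\gamma<\gamma_d$, along a sequence of meshes, degrees and time steps $k\to\infty$. Rescale by $h=1/k$ and apply Theorem 3.4.

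We first note that $a(x)\ge\kappa_d$ almost everywhere. To see this, intersect an unscaled mesh with a cube of side $L$ and repeat the result periodically. By the definition of $\kappa_d$, the original faces in the cube have area at least $\kappa_dL^d-dL^{d-1}$. Now take $L$ proportional to $1/h$.

Write $m(x,\beta)=\int|\beta\cdot\mathbf n|\,d\mu_x$. Its average over $\beta$ is $c_da(x)\ge\gamma_d$. Consider

$$\Theta(x,\beta)=\int_0^\ell m(x+t\beta,\beta)\,dt .$$

The average of $\Theta$ over all directions and over $|x|<R$ is at least $\gamma_d\ell(1-\ell/R)^d$. Fix $\gamma'\in(\gamma,\gamma_d)$ and take $R$ large. There is then a set of directions of positive measure, for each of which $\Theta>\gamma'\ell$ on a bounded set $E$ of positive measure. Choose such a direction for which Theorem 3.4 holds.

Along each line, the variable $\int m\,dt$ turns (3.5) into transport at unit speed. This gives

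$$\|e(s)\|_m^2=\int m\,e_0^2\,\exp(-2t(x,s))\,dx,\qquad\text{where}\quad\int_0^{t(x,s)}m(x+t\beta,\beta)\,dt=s .$$

For $s=\gamma\ell$ and $x\in E$ we have $t(x,s)<\ell$. Hence $\|e(s)\|_m>\varepsilon\|e_0\|_m$ for $e_0=1_E$. By density, the same holds for some $e_0\in C_c^\infty$. Theorem 3.4 then gives $|e_h^{\lfloor s/h\rfloor}|_\Sigma>\varepsilon|e_h^0|_\Sigma$ for small $h$. As $|e^n|_\Sigma$ is nonincreasing, $N>s/h=\gamma k\ell$. This is a contradiction. ∎

*Proof of (b).* Let $\mathcal T_0$ be a periodic mesh with cells of volume at most one and face density $a_0$. For any $\eta>0$, we construct from it a mesh that satisfies the hypothesis of Corollary 3.3 with $\Lambda=c_da_0+2\eta$. Taking $a_0$ close to $\kappa_d$ and renaming $\eta$ then proves the bounds.

*Step 1: the orientations.* Let $q_\ell(\beta)$ be $1/\ell$ times the largest number of closed faces of $\mathcal T_0$ met by a closed segment of length $\ell$ and direction $\beta$. This function is upper semicontinuous, and it is bounded uniformly for $\ell\ge1$. The number of faces met by the segment starting at $x$ is at most

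$$\int_0^{\ell+1}\sum_F1_{F+[0,1]\beta}(x+t\beta)\,dt .$$

The sum is a periodic, Riemann integrable function with mean $w(\beta)$. For almost every $\beta$, Weyl's equidistribution theorem applies uniformly in $x$, and so $\limsup_{\ell\to\infty}q_\ell(\beta)\le w(\beta)$.

By Fatou's lemma, we can fix $\ell\ge1$ and a continuous function $q\ge q_\ell$ whose average is less than $c_da_0+\eta$. Approximating Haar measure by a finite average, we find rotations $Q_1,\dots,Q_{n_0}$ such that

$$\frac1{n_0}\sum_{j=1}^{n_0}q(Q_j^T\beta)\le c_da_0+\eta\qquad\text{for every }\beta. \tag{4.1}$$

*Step 2: the arrangement of the grains.* We need every long segment to spend about the same length in each orientation. Let

$$\psi(x)=\sum_i\operatorname{dist}(x_i,\mathbb Z)^2 .$$

On any unit segment, parametrized by arclength, $\psi$ consists of at most $2d+1$ pieces of the form $(t-t_0)^2+\mathrm{const}$. For $T\ge1$ and any arc $I\subset\mathbb R/\mathbb Z$, it follows that

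$$\big|\{t\in[0,1]:T\psi(x+t\beta)\in I\bmod1\}\big|\le|I|+CT^{-1/2}, \tag{4.2}$$

uniformly in $x$ and $\beta$. Indeed, on each piece discard the interval $|t-t_0|\le T^{-1/2}$ and substitute $y=T(t-t_0)^2$. On each side of $t_0$, the weight $|dt/dy|$ is monotone and at most $T^{-1/2}$. The periodic function $1_I-|I|$ has a bounded primitive, so the second mean value theorem gives (4.2).

Divide space into cubes of side $b$, and let $L$ be a multiple of $b$. Give the cube with center $y$ the color $j$ if

$$T\psi(y/L)\in\big[(j-1)/n_0,\ j/n_0\big)\bmod1 .$$

The function $T\psi(\cdot/L)$ varies by at most $CTb/L$ on a cube. By (4.2), each segment of length $L$ spends a length at most $L(1/n_0+\delta)$ in each color, where $\delta=CT^{-1/2}+CTb/L$.

*Step 3: the mesh.* Fill every cube of color $j$ with a translate of the part of $Q_j\mathcal T_0$ lying in $[0,b]^d$. The result is a periodic mesh of convex polytopes of volume at most one, which we call a *polycrystal*.

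A segment of length $L$ in general position passes through at most $CL/b$ cubes. A portion of length $t$ in a cube of color $j$ meets at most $(t+\ell)\,q(Q_j^T\beta)$ interior faces, and one more face on leaving the cube. By (4.1), the total number of crossings is at most

$$L\big[(1+n_0\delta)(c_da_0+\eta)+C\ell/b\big].$$

Choose $b$, then $T$, then $L$ large. The bracket is then at most $c_da_0+2\eta$, as required.

Only a fraction $O(1/b)$ of the cells are cut by the cubes. In the plane, taking $\mathcal T_0$ to be the unit honeycomb therefore gives the last assertion. ∎

**Corollary 4.2.** *In Theorem 4.1(a), the bound $\gamma_d$ may be replaced by*

- *$2\cdot3^{3/4}/\pi=1.451\ldots$ for triangular meshes,*
- *$4/\pi=1.273\ldots$ for quadrilateral meshes,*
- *$\tfrac32\,3^{1/6}=1.801\ldots$ for tetrahedral meshes.*

*On the other hand, $\gamma_3<1.329$, and the constant $1.329$ is achieved in Theorem 4.1(b) by meshes with arbitrarily close to one cell per unit volume.*

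*Proof.* The proof of (a) used the cell volumes only through the lower bound on $a(x)$. Among triangles, quadrilaterals or tetrahedra of given volume, the regular one has the least boundary [5]. For $|K|\le1$, this bounds $|\partial K|/|K|$ below by $2\cdot3^{3/4}$, $4$ and $6\cdot3^{1/6}$, respectively. So $a(x)$ is at least half of these numbers.

For the last claim, take $\mathcal T_0$ to be the tiling by truncated octahedra of unit volume. It has $c_3a_0=(6+12\sqrt3)/(4\cdot128^{1/3})=1.3286\ldots$ ∎

The ratios $1.185/1.451$ and $1.329/1.801$ give the savings quoted in the introduction.

### 4.2. Regular meshes

We begin with a lower bound for any periodic mesh, in both measures of convergence.

**Lemma 4.3.** *Let $\mathcal T$ be periodic, let $\bar w=\max_\beta w(\beta)$, and fix $\varepsilon$. Then $\liminf_{k\to\infty}\inf_p\Gamma\ge\bar w$. For each fixed $p$, also $\liminf_{k\to\infty}(-k\log\rho)^{-1}\ge\bar w$.*

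*Proof.* Here $m=w(\beta)$ is constant, so $\|e(s)\|_m=\exp(-s/w(\beta))\|e_0\|_m$. The first claim follows from Theorem 3.4 and the continuity of $w$.

For the second, take $\beta$ transversal to all faces and with dense orbits on the period torus, and restrict the iteration to periodic functions. The energy identity shows that the block diagonal part $\mathbf L_0$ of $\mathbf L$ is invertible. It also shows that the elements of $\ker\mathbf L$ are constant along lines parallel to $\beta$, and hence constant. The constant function $\mathbf 1$ is a left null vector of $\mathbf L$ as well, and

$$\mathbf 1^T\mathbf L_0\mathbf 1=w(\beta)\,\mathbf 1^T\mathbf M\mathbf 1>0 .$$

So at $\sigma=0$, the Jacobi matrix $I-(\sigma\mathbf M+\mathbf L_0)^{-1}(\sigma\mathbf M+\mathbf L)$ has the algebraically simple eigenvalue $1$. For small $\sigma$ this eigenvalue is $1-\sigma/w(\beta)+O(\sigma^2)$. By Bloch decomposition, it belongs to the spectrum on $V$. The admissible directions are dense, and the claim follows. ∎

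Since $\bar w\ge c_da\ge\gamma_d$, the constant $\gamma_d$ is also optimal for the spectral radius among periodic meshes, at each fixed degree.

Now consider the four planar meshes of [12], with cells of unit area. For each of them, $w(\beta)$ is the width of a cell across the direction $\beta$. So $\bar w$ is the diameter of a cell.

**Theorem 4.4.** *Fix $\varepsilon$ and let $k\to\infty$.*

*(a) For each fixed $p$, on each of the four meshes, both $\Gamma$ and $(-k\log\rho)^{-1}$ converge to the cell diameter.*

*(b) On the square mesh and the two triangular meshes, $\Gamma$ has the same limit whenever $p^2=o(k)$.*

*(c) There is an absolute constant $C_0$ such that, on the regular hexagonal mesh, $\liminf\Gamma\ge\sqrt[4]{12}$ whenever $p\ge C_0\log k$.*

The resulting constants are shown in Table 1.

| Mesh | $p$ fixed | $C_0\log k\le p=o(\sqrt k)$ |
|---|---|---|
| Polycrystals (infimum) | $1.1849$ | $1.1849$ |
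| Regular hexagons | $1.2408$ | at least $1.8612$ |
| Squares | $1.4142$ | $1.4142$ |
| Equilateral triangles | $1.5197$ | $1.5197$ |
| Isosceles right triangles | $2$ | $2$ |

*Table 1. Limiting values of $N/(k\log(1/\varepsilon))$ in the plane.*

*Proof of (a) and (b).* Lemma 4.3 gives the lower bounds. The edges of the square and triangular meshes form at most three families of equidistant lines. A segment of length $\ell$ therefore crosses at most $w(\beta)\ell+3$ edges. Corollary 3.3, with $\ell$ large, gives the upper bounds for these meshes.

For hexagons, fix $p$ and $\eta>0$, and allow constants to depend on both. We claim that for all $\beta$ and all $u,u'\in V$,

$$|u|_\Sigma^2\le(\bar w+\eta)\|u\|^2+C\mathcal F,\qquad \mathcal F=\|\beta\cdot\nabla u\|^2+\|\beta\cdot\nabla u'\|^2+|u'^{+}-u^-|_\Sigma^2. \tag{4.3}$$

By Parseval's identity, it suffices to prove this for Bloch waves, with norms taken over one cell. The directions, wave numbers and normalized pairs $(u,u')$ form a compact set. It is therefore enough to show that $|u|_\Sigma^2<(\bar w+\eta)\|u\|^2$ when $\mathcal F=0$ and $(u,u')\ne0$.

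If $\mathcal F=0$, then on each cell $u$ and $u'$ are polynomials in the coordinate orthogonal to $\beta$. Moreover $u|_K=u'|_{K+v}$ as polynomials whenever $K+v$ is a neighbor of $K$ with $\beta\cdot v>0$. In particular $u\ne0$. There are at least two such offsets $v_1$ and $v_2$, and so

$$u|_{K+v_1}=u'|_{K+v_1+v_2}=u|_{K+v_2}.$$

Hence $u$ is given by a single polynomial on the row of cells $K+\mathbb Z(v_1-v_2)$. This row is not parallel to $\beta$, because $v_1-v_2$ is orthogonal to $v_1+v_2$ and $\beta$ is not. A Bloch wave is bounded, so the polynomial is constant. Therefore $|u|_\Sigma^2=w(\beta)\|u\|^2$, which proves (4.3).

Apply (4.3) to $(e^j,e^{j+1})$ for $j=1,\dots,n$, and use (3.4) and (3.3). For small $\sigma$ we obtain

$$n|e^{n+1}|_\Sigma^2\le\sum_{j=1}^{n+1}\big[(\bar w+2\eta)\|e^j\|^2+C|J^j|_\Sigma^2\big]\le\frac{\bar w+2\eta}{2\sigma}\big(|e^0|_\Sigma^2-|e^{n+1}|_\Sigma^2\big).$$

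So $n+1$ iterations divide the squared error by at least $1+2\sigma n/(\bar w+2\eta)$. Let $\sigma\to0$, then $n\to\infty$ and $\eta\to0$. ∎

*Proof of (c).* Let $h_H$ be the side length. Place one hexagon at the origin, with vertices at $(\pm h_H,0)$, and take $\beta=(0,1)$. Every vertical line in the strip $h_H/2<x<h_H$ passes through the same cells $K_0,K_1,\dots$, taken alternately from two columns. The center of $K_n$ has height $n\tau$, where $\tau=\sqrt3h_H/2=12^{-1/4}$. Set

$$\phi(x)=\Big(1-\frac{(x-3h_H/4)^2}{4h_H^2}\Big)^{\lfloor p/4\rfloor}.$$

Let $E^n(x,y)=\phi(x)\exp(-y/k)$ on the part of $K_n$ inside the strip, and $E^n=0$ elsewhere. Integration along vertical lines shows that the functions $E^n$ satisfy (2.2).

On the two columns, outside the strip, $0\le\phi\le(63/64)^{\lfloor p/4\rfloor}$. Multiply $\phi$ by the Taylor polynomial of $\exp(-y/k)$ of degree $\lfloor p/2\rfloor$ at $y=n\tau$. This gives a polynomial of degree at most $p$ that is uniformly within $C\exp(-cp)$ of $E^n$ on $K_n$. By (3.1),

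$$|(E^n-\Pi E^n)^-|_\Sigma\le C(p+1)\exp(-cp).$$

Start the iteration from $e^0=\Pi E^0$. Subtract the equations (2.2) for $e^n$ and $E^n$, and test with $v=e^n-\Pi E^n$. In the volume terms, $E^n$ may be replaced by $\Pi E^n$. Formula (2.1) and completion of squares then give

$$|(e^n-E^n)^-|_\Sigma^2\le|(e^{n-1}-E^{n-1})^-|_\Sigma^2+|(E^n-\Pi E^n)^-|_\Sigma^2 .$$

Hence $|(e^n-E^n)^-|_\Sigma^2\le C(n+1)(p+1)^2\exp(-2cp)$. On the other hand,

$$|E^{n,-}|_\Sigma^2=(1+O(1/k))\exp(-2n\tau/k)\int_{h_H/2}^{h_H}\phi^2\,dx ,$$

and the integral is at least $c(p+1)^{-1/2}$. For $n=O(k)$ and $p\ge C_0\log k$ with $C_0$ large, it follows that

$$|e^n|_\Sigma/|e^0|_\Sigma=\exp(-n\tau/k)+o(1).$$

Thus $\liminf\Gamma\ge1/\tau$. ∎

Relative to hexagons, the limits in (a) for squares and equilateral triangles are $1.1398$ and $1.2247$. At their largest time step, Pazner and Persson computed $1.1368$ and $1.2199$ for $p=0$, and $1.1293$ and $1.2135$ for $p=2$. Their values for right triangles are close to those for squares, because their range of angles omits the direction normal to the hypotenuse.

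Part (c) shows that a sufficiently high degree resolves the narrow strips in which a line crosses unusually many hexagons. This is consistent with the change of ranking they found at $p=3$, although our constant $C_0$ is too large to predict that value.

### 4.3. Compressible Euler equations

We now draw the consequences of Theorem 3.4 for systems. In its setting, and for $e_0\ne0$, define the limiting convergence history

$$\mathcal E(s)=\lim_h\frac{|e_h^{\lfloor s/h\rfloor}|_\Sigma}{|e_h^0|_\Sigma}=\frac{\|e(s)\|_m}{\|e_0\|_m}.$$

**Corollary 4.5.** *Along the subsequence of Theorem 3.4, and for almost every orientation, the following hold.*

*(a) Let $S=\alpha I$ with $\alpha$ constant, and let all cells have volume at most $h^d$. Then $\mathcal E(s)\ge\exp(-s/(\alpha\kappa_d))$ for every $e_0$. In the plane, the regular honeycomb with cells of area $h^2$ gives equality.*

*(b) Suppose that $\mu_x$ is a constant $a$ times the uniform probability measure on the sphere. Then, for any admissible flux, $\mathcal E(s)=\mathcal E_1(s/a)$, where $\mathcal E_1$ does not depend on the meshes or the degrees.*

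*Proof.* In (a), $m=\alpha a(x)I\ge\alpha\kappa_dI$, with equality for the honeycomb. Now use (3.6). In (b), $m$ is $a$ times the spherical average of $S$, and the substitution $s\mapsto s/a$ removes $a$ from (3.5). ∎

Thus, on any two mesh families that are homogeneous and isotropic in the sense of (b), the limiting iteration counts are in the ratio of the face densities.

Consider the Euler equations linearized about a uniform flow $\bar u=|\bar u|\beta\ne0$ with sound speed $\bar c$. In symmetrizing variables,

$$\det A(\xi)=(\bar u\cdot\xi)^d\big((\bar u\cdot\xi)^2-\bar c^2|\xi|^2\big)\not\equiv0 .$$

The Lax–Friedrichs flux used in [12] linearizes to $S=(|\bar u\cdot\mathbf n|+\bar c)I$. On a dilated periodic mesh, $m$ is then a scalar, and

$$\mathcal E(s)=\exp(-s/m),\qquad m=|\bar u|\,w(\beta)+\bar c\,a .$$

For periodic meshes with cells of volume at most one, the maximum of $m$ over $\beta$ is at least $(c_d|\bar u|+\bar c)\kappa_d$. The polycrystals approach this value, since they have $w\le\gamma_d+\eta$ in every direction, and hence $a\le(\gamma_d+\eta)/c_d$. For subsonic flow in the plane, the regular honeycomb is within 2% of it.

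## 5. Conclusions

For constant-coefficient problems at large CFL number, we have shown that the block Jacobi iteration has a continuum limit, along subsequences and for almost every orientation. The limit depends on the mesh only through a weighted face density, and it does not depend on the degree.

For advection with $p^2=o(k)$, the best worst-case iteration count over shape-regular convex meshes is the isoperimetric constant $c_d\kappa_d$ times $k\log(1/\varepsilon)$. In two and three dimensions, simplicial meshes stay a fixed factor above this optimum. The regular honeycomb is about 4.7% above it at fixed degree, and at least 57% above it once $p\ge C_0\log k$. Polycrystals come arbitrarily close to it throughout the range $p^2=o(k)$.

For systems, our results concern fixed smooth initial errors and not the worst case. We have not treated variable coefficients, boundaries, GMRES acceleration or incomplete factorizations. It also remains to decide whether the restriction $p^2=o(k)$ in the upper bounds can be removed.
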